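\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\dng}[1]{{\sim}{#1}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\ig}{ig}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hd}{h}
\DeclareMathOperator{\bd}{b}
\DeclareMathOperator{\bdf}{bf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Making Logic Programs Inconsistent via Sign Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Answer Set Programming (ASP), most graphical conditions for the existence of stable models refer to the signs of the cycles in the dependence graph.
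We let the signs vary and ask: ``Which finite ground normal logic programs can be left without a stable model by flipping signs alone?''
If body literals are flipped one by one, this is possible exactly when the dependence graph has a cycle avoiding the facts, and suitable flips can be found in linear time.
If whole arcs are flipped, it is possible exactly when no acyclic subprogram encodes the same Boolean network, and deciding this is NP-complete.
We also determine the Boolean networks that keep a fixed point under all arc flips: their fixed point equations are triangular up to a linear change of variables over the two-element field.
Finally, we show that for some programs flips can destroy all supported models, but every choice of flips that does so leaves a completion whose resolution refutations have exponential size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Answer Set Programming (ASP) solves a combinatorial problem by writing it as a logic program and reading the solutions off the stable models~\cite{GL88}.
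A program may have no stable model, in which case it is called \emph{inconsistent}.
Herein, a Logic Program (LP) is a finite ground normal program, so every rule has a head.
Deciding whether an LP is consistent is NP-complete~\cite{MT91}.

Static analysis tries to settle such questions from the syntax, and above all from the signed Dependence Graph (DG).
An acyclic LP has a unique stable model~\cite{AB91}.
An LP without negative cycles has at least one, and an LP without positive cycles has at most one (see~\cite{Fages94,LZ04,TB24}).
Finer graphs give finer conditions~\cite{Costantini06}.

Boolean Networks (BNs) have a parallel theory, which relates fixed points to the signed cycles of the influence graph~\cite{Aracena08,Richard19}.
Inoue~\cite{Inoue11} linked the two formalisms.
Trinh and Benhamou~\cite{TB24} turned this link into a method for the static analysis of LPs, later extended to three-valued semantics~\cite{TBSF25}.

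One application proposed in~\cite[Section 4.2]{TB24} is program correction, by operations such as flipping the signs of literals.
To make a program inconsistent, the suggestion there is to modify it until its DG has no positive cycle.
This suffices when the program has no fact and every atom heads a rule~\cite[Theorem 9]{TB24}.
With sign flips alone, however, that goal is often out of reach.
Many digraphs have a positive cycle under every choice of signs~\cite{ST87}, among them the complete digraph on three vertices.
This raises the question: \emph{Which logic programs can be made inconsistent by flipping signs?}

In this work, we answer the question for both natural kinds of flips.
A \emph{literal flip} negates one occurrence of a body literal.
An \emph{arc flip} exchanges \(u\) and \(\dng{u}\) in all the rules with a given head.
Our results are as follows.
\begin{itemize}
\item Literal flips can make an LP inconsistent if and only if its DG has a cycle avoiding the facts. The flips can be found in linear time (Theorem~\ref{thm:literal}).
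\item Arc flips can make an LP inconsistent if and only if no acyclic subprogram has the same BN encoding (Theorem~\ref{thm:core}). This is a converse of the theorem on acyclic LPs.
\item A BN has a fixed point under all arc flips if and only if its fixed point equations are triangular up to a linear change of variables (Theorem~\ref{thm:triangular}).
\item Whether arc flips can make an LP inconsistent is NP-complete. If only the rules for a given set of atoms may be changed, the problem is \(\Sigma_2^P\)-complete, but it stays in NP when this set meets every positive cycle (Theorem~\ref{thm:complexity}).
\item There are LPs with \(n\) atoms and size \(O(n)\) whose completion can be made unsatisfiable by arc flips, but only in ways that need resolution refutations of size \(2^{\Omega(n)}\) (Theorem~\ref{thm:resolution}).
\end{itemize}
For LPs with no subsumed rule and no arc of both signs, we also determine when arc flips can produce two stable models (Theorem~\ref{thm:two}).

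Earlier work on converse questions mostly fixes the signs and varies something else, such as the arguments of predicates~\cite{PY97} or the Boolean functions~\cite{BDPR22}.
Aracena, Richard and Salinas~\cite{ARS17} do vary the signs, in order to maximize the number of fixed points of conjunctive BNs.
Three other works are closer to ours.
Mori and Mochizuki~\cite{MM17} proved that a random BN has one fixed point on average under a neutrality condition on a feedback arc set, and that a bias towards positive feedback raises this average.
Our starting point, Lemma~\ref{lem:bijection}, is a bijective form of their first result for sign flips.
Baumeler and Tselentis~\cite{BT20} showed that when designated vertices of a causal model may choose arbitrary functions, some choice gives no solution exactly when some choice gives several.
Neither paper concerns stable models.
Finally, Szeider~\cite{Szeider05} proved that it is \(\Pi_2^P\)-complete to recognize the CNF formulas that stay satisfiable under all literal flips.
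For LPs, the corresponding problem turns out to take linear time.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:discussion} discusses their use and their limits.
Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

Let \(V\) be a set of \(n\) atoms.
We regard \(\B = \{0,1\}\) as the field with two elements and identify a subset of \(V\) with its characteristic vector in \(\B^V\).
Thus \(+\) on sets is the symmetric difference.

An LP \(P\) on \(V\) is a finite set of rules \(p \gets p_1 \land \dots \land p_m \land \dng{p_{m+1}} \land \dots \land \dng{p_k}\) with atoms in \(V\).
Such a rule \(r\) has head \(\hd(r) = p\), positive body \(\bd^+(r) = \{p_1,\dots,p_m\}\), negative body \(\bd^-(r) = \{p_{m+1},\dots,p_k\}\), and body \(\bd(r) = \bd^+(r) \cup \bd^-(r)\).
Its \emph{body formula} \(\bdf(r)\) is obtained by reading \(\sim\) as \(\neg\).
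If \(\bd(r) = \emptyset\), we call both \(r\) and its head a \emph{fact}.
A \emph{subprogram} of \(P\) is a subset of \(P\), taken on the same set \(V\).
\(P\) is \emph{positive} if all its negative bodies are empty.

For \(M \subseteq V\), the \emph{reduct} of \(P\) by \(M\) consists of the rules \(\hd(r) \gets \bigwedge \bd^+(r)\) with \(r \in P\) and \(\bd^-(r) \cap M = \emptyset\).
\(M\) is a \emph{stable model} if it is the least model of this reduct.
It is a \emph{supported model} if it is the set of heads of the rules whose body formula is true in \(M\).
We write \(\sm(P)\) and \(\supp(P)\) for the two sets of models.

The DG \(\dg(P)\) has vertex set \(V\).
It has a positive (resp.\ negative) arc \(uv\) if some rule with head \(v\) has \(u\) in its positive (resp.\ negative) body.
In both cases \(u\) is an \emph{in-neighbor} of \(v\).
Cycles are directed, repeat no vertex, and may be loops.
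A cycle is \emph{positive} or \emph{negative} according as its number of negative arcs is even or odd.
A \emph{Positive Feedback Vertex Set} (PFVS) is a set of vertices meeting all positive cycles.
A signed graph is \emph{sign-definite} if no ordered pair \((u,v)\), with \(u = v\) allowed, carries arcs of both signs.
We call \(P\) acyclic or sign-definite when \(\dg(P)\) is.

A rule \(r\) is \emph{subsumed} if another rule \(r'\) with the same head has \(\bd^+(r') \subseteq \bd^+(r)\) and \(\bd^-(r') \subseteq \bd^-(r)\).
\(P\) is \emph{reduced} if it has no subsumed rule.
Deleting subsumed rules takes polynomial time and changes neither \(\sm(P)\) nor \(\supp(P)\).

A BN on \(V\) is a family \(f\) of functions \(f_v \colon \B^V \to \B\), \(v \in V\).
Its set of \emph{fixed points} is \(\fix(f) = \{x : f_v(x) = x_v \text{ for all } v\}\).
Its influence graph \(\ig(f)\) has a positive (resp.\ negative) arc \(uv\) if raising \(x_u\) from \(0\) to \(1\) raises (resp.\ lowers) \(f_v(x)\) for some \(x\).
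The \emph{BN encoding} of \(P\) is given by \(f_v = \bigvee_{r \in P,\, \hd(r) = v} \bdf(r)\), an empty disjunction being \(0\).

\section{Main Results}
\label{sec:main}

We first say which statements are known.
Theorem~\ref{thm:known} collects results from the literature.
Lemma~\ref{lem:bijection} restates an average from~\cite{MM17}, Lemma~\ref{lem:unfounded} adapts the unfounded sets of~\cite{VRS91}, Lemma~\ref{lem:normal} is routine, and Lemma~\ref{lem:cover} can be deduced from~\cite{Jamison77}.
We prove these four lemmas for completeness.
To our knowledge, the other statements are new.

\subsection{Re-signings and Boolean Networks}

\begin{theorem}
\label{thm:known}
Let \(P\) be an LP and \(f\) be its BN encoding.
\begin{enumerate}[label=(\alph*),nosep]
\item \(\sm(P) \subseteq \supp(P) = \fix(f)\) and \(\ig(f) \subseteq \dg(P)\)~\cite{Inoue11,TB24}.
\item If every cycle of \(\dg(P)\) has a negative arc, then \(\sm(P) = \supp(P)\)~\cite{Fages94}.
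\item A BN with an acyclic influence graph has exactly one fixed point (Robert's theorem, see~\cite{Richard19}). An acyclic LP has exactly one supported model, which is stable~\cite{AB91}.
\end{enumerate}
\end{theorem}

We now formalize arc flips.

\begin{definition}
A \emph{pattern} is a family \(\sigma = (\sigma_v)_{v \in V}\) of subsets of \(V\).
The rule \(r^\sigma\) is obtained from \(r\) by exchanging \(u\) and \(\dng{u}\) in its body for every \(u \in \sigma_{\hd(r)}\).
The LP \(P^\sigma = \{r^\sigma : r \in P\}\) is a \emph{re-signing} of \(P\).
The BN \(f^\sigma\) with \(f^\sigma_v(x) = f_v(x + \sigma_v)\) is a \emph{re-signing} of \(f\).
\end{definition}

If \(f\) encodes \(P\), then \(f^\sigma\) encodes \(P^\sigma\).
Elements of \(\sigma_v\) that are not in-neighbors of \(v\) have no effect; we allow them to simplify counting.
A subsumed rule remains subsumed in every re-signing, so nothing is lost by considering reduced LPs.

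The idea behind the next two lemmas is to let each atom evaluate its rules in a state of its own, and to choose the signs afterwards.

\begin{definition}
Let \(f\) be a BN.
A \emph{view} is a family \(y = (y_v)_{v \in V}\) of subsets of \(V\).
We put \(M(y) = \{v : f_v(y_v) = 1\}\) and define the pattern \(\sigma(y)\) by \(\sigma(y)_v = y_v + M(y)\).
\end{definition}

\begin{lemma}
\label{lem:bijection}
Let \(f\) be a BN.
The map \(y \mapsto (\sigma(y), M(y))\) is a bijection from the views to the pairs \((\sigma, M)\) with \(M \in \fix(f^\sigma)\).
Hence the average of \(|\fix(f^\sigma)|\) over all patterns is \(1\).
\end{lemma}
\begin{proof}
We have \(f_v(M(y) + \sigma(y)_v) = f_v(y_v)\), so \(M(y)\) is a fixed point of \(f^{\sigma(y)}\).
The inverse map sends \((\sigma, M)\) to the view \(y_v = M + \sigma_v\).
There are as many views as patterns.
\end{proof}

Let \(f\) encode \(P\).
A rule \(r \in P\) is \emph{active} in the view \(y\) if \(\bdf(r)\) is true in \(y_{\hd(r)}\).
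Thus \(M(y)\) is the set of heads of active rules.
A set \(U \subseteq M(y)\) is \emph{unfounded} in \(y\) if every active rule \(r\) with \(\hd(r) \in U\) satisfies \(\bd(r) \cap U \neq \emptyset\).
Note that this condition uses the whole body, and not only its positive part.

\begin{lemma}
\label{lem:unfounded}
Let \(P\) be an LP and \(y\) be a view.
Then \(M(y) \in \sm(P^{\sigma(y)})\) if and only if no nonempty set is unfounded in \(y\).
\end{lemma}
\begin{proof}
Write \(M = M(y)\) and \(\sigma = \sigma(y)\).
The body formula of \(r^\sigma\) is true in \(M\) exactly when \(r\) is active.
In that case \(\hd(r) \in M\) and \(\bd^+(r^\sigma) = \bd(r) \cap M\).
Let \(U \subseteq M\).
It follows that \(r^\sigma\) contributes to the reduct by \(M\) a rule violated by \(M \setminus U\) if and only if \(r\) is active, \(\bd(r) \cap U = \emptyset\), and \(\hd(r) \in U\).
So \(M \setminus U\) is a model of the reduct if and only if \(U\) is unfounded.
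In particular \(M\) is a model, and it is the least one exactly under the stated condition.
\end{proof}

\subsection{Re-signings and Stable Models}

An \emph{acyclic core} of \(P\) is an acyclic subprogram whose BN encoding consists of the same Boolean functions as that of \(P\).
We show that such a core is the only possible obstacle to inconsistency.

\begin{theorem}
\label{thm:core}
Let \(P\) be an LP.
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Every re-signing of \(P\) has a stable model.
\item Every re-signing of \(P\) has exactly one supported model, and this model is stable.
\item \(P\) has an acyclic core.
\end{enumerate}
\end{theorem}
\begin{proof}
Let \(f\) be the BN encoding of \(P\).
Clearly (ii) implies (i).

Suppose that \(Q\) is an acyclic core.
Then \(Q^\sigma\) is acyclic, and both \(Q^\sigma\) and \(P^\sigma\) are encoded by \(f^\sigma\).
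By Theorem~\ref{thm:known}, they have the same unique supported model \(M\), which is the least model of the reduct of \(Q^\sigma\) by \(M\).
The reduct of \(P^\sigma\) contains that reduct and also has \(M\) as a model.
Hence \(M\) is its least model, and (iii) implies (ii).

Now suppose (i).
There are then at least as many pairs \((\sigma, M)\) with \(M \in \sm(P^\sigma)\) as there are patterns.
By Lemma~\ref{lem:bijection}, the number of pairs with \(M \in \supp(P^\sigma)\) equals the number of patterns.
So every supported model of every re-signing is stable.
By Lemma~\ref{lem:unfounded}, no view has a nonempty unfounded set.

For \(v \in U \subseteq V\), let \(f_{v,U}\) be the disjunction of the body formulas of the rules with head \(v\) and body disjoint from \(U\).
Then \(f_{v,U} \le f_v\).
We claim that every nonempty \(U\) contains an atom \(v\) with \(f_{v,U} = f_v\).
Otherwise, choose for each \(v \in U\) a state \(y_v\) with \(f_v(y_v) = 1\) and \(f_{v,U}(y_v) = 0\), and choose the other \(y_v\) arbitrarily.
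Then \(U\) is unfounded in \(y\), which is a contradiction.

Starting from \(U_1 = V\), pick \(v_i \in U_i\) with \(f_{v_i,U_i} = f_{v_i}\) and put \(U_{i+1} = U_i \setminus \{v_i\}\).
Among the rules with head \(v_i\), keep those whose body lies in \(\{v_1,\dots,v_{i-1}\}\).
The rules kept form an acyclic core.
\end{proof}

\begin{example}
The LP \(p \gets q;\ p \gets \dng{q};\ p \gets \dng{p}\) is reduced and has a cycle.
Its first two rules form an acyclic core, so all its re-signings are consistent.
The LP \(p \gets q;\ p \gets \dng{q};\ q \gets p\) has an acyclic influence graph, since \(f_p = 1\).
It has no acyclic core, and it is itself inconsistent.
Thus condition (iii) differs from the acyclicity of either graph.
\end{example}

The proof of Theorem~\ref{thm:core} does not exhibit an inconsistent re-signing.
For sign-definite LPs we can construct one.
We begin by normalizing the program.

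\begin{lemma}
\label{lem:normal}
Let \(P\) be a reduced sign-definite LP and \(F \subseteq V\) be its set of facts.
Let \(Q\) be obtained by deleting the facts and erasing every symbol \(\sim\).
Then \(Q\) is positive, reduced and without facts, and it has the same arcs as \(P\) up to sign.
Moreover, one can compute in linear time a pattern \(\tau\) such that \(\sm(P^{\sigma + \tau}) = \{M \cup F : M \in \sm(Q^\sigma)\}\) for all \(\sigma\).
\end{lemma}
\begin{proof}
By sign-definiteness, a subsumption in \(Q\) would come from one in \(P\).
The other properties of \(Q\) are immediate.
Let \(\tau_v\) be the sum of the set of negative in-neighbors of \(v\) and the set of its in-neighbors in \(F\).
Then \(P^{\sigma+\tau}\) consists of the facts \(F\) and of the rules of \(Q^\sigma\) with all literals on \(F\) flipped.
Since \(P\) is reduced, the atoms of \(F\) head no rule of \(Q^\sigma\).
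They are therefore true in \(P^{\sigma+\tau}\) and false in \(Q^\sigma\), and substituting these values turns both programs into the same LP on \(V \setminus F\).
\end{proof}

\begin{theorem}
\label{thm:algorithm}
Let \(P\) be a reduced sign-definite LP.
If \(\dg(P)\) has a cycle, then an inconsistent re-signing of \(P\) can be computed in linear time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:normal}, we may assume that \(P\) is positive and has no fact.
Let \(\cl(X)\) be the least superset of \(X\) closed under the rules of \(P\).
Note that \(\cl(\emptyset) = \emptyset\).
Fix a cycle \(w_0 \to w_1 \to \dots \to w_m \to w_0\).

We define atoms \(z_i\) and sets \(C_i = \cl(C_{i-1} \cup \{z_i\})\), starting from \(C_0 = \emptyset\) and \(z_1 = w_0\).
If \(w_m \in C_i\), we stop and put \(k = i\).
Otherwise, \(z_{i+1} = w_j\), where \(j\) is the \emph{largest} index such that \(w_j\) has an in-neighbor in \(C_i\).
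In this case \(z_i = w_l\) with \(l < m\), and \(w_{l+1}\) has the in-neighbor \(z_i \in C_i\).
So \(j\) exists and \(j > l\), and the process ends.
For \(1 \le i < k\) we have the following.
\begin{enumerate}[label=(\alph*),nosep]
\item \(z_{i+1} \notin C_i\). Otherwise \(j < m\), and \(w_{j+1}\) would have an in-neighbor in \(C_i\).
\item \(z_{i+1}\) has no in-neighbor in \(C_{i-1}\). This is trivial for \(i = 1\). For \(i > 1\) it follows from \(j > l\) and the maximality of \(l\) at the previous step.
\end{enumerate}

Choose a rule \(r_1\) with head \(z_1\) whose body contains \(w_m\).
For \(2 \le i \le k\), choose a rule \(r_i\) with head \(z_i\) whose body meets \(C_{i-1}\).
Put
\[
\sigma_{z_i} = \bd(r_i) \setminus C_{i-1} \quad (1 \le i \le k), \qquad \sigma_v = \emptyset \quad \text{for all other } v.
\]
Then we have one more property.
\begin{enumerate}[label=(\alph*),nosep,start=3]
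\item \(r_1^\sigma\) is the only rule of \(P^\sigma\) with an empty positive body.
\end{enumerate}
Indeed, \(\bd^+(r^\sigma) = \emptyset\) means that \(\bd(r) \subseteq \sigma_{\hd(r)}\).
As there is no fact, this forces \(\hd(r) = z_i\) and \(\bd(r) \subseteq \bd(r_i) \setminus C_{i-1}\) for some \(i\).
Since \(P\) is reduced, \(r = r_i\) and \(\bd(r_i) \cap C_{i-1} = \emptyset\), so \(i = 1\).

Assume that \(M \in \sm(P^\sigma)\).
Let \(s \in \{0,\dots,k\}\) be the largest integer with \(z_1,\dots,z_s \in M\).
We show that \(M = C_s\).
The set \(C_i\) is derived from \(C_{i-1} \cup \{z_i\}\) by rules whose heads lie in \(C_i \setminus (C_{i-1} \cup \{z_i\})\).
By (a), none of these heads is among \(z_1,\dots,z_k\), so these rules are unchanged in \(P^\sigma\).
Induction on \(i\) gives \(C_s \subseteq M\).

For the reverse inclusion, it suffices that \(C_s\) be a model of the reduct of \(P^\sigma\) by \(M\).
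Take a rule of the reduct whose body lies in \(C_s\).
Its head \(v\) is in \(M\), so it is not \(z_{s+1}\).
If \(v = z_i\) with \(i \ge s+2\), then the body is empty by (b), contrary to (c).
If \(v = z_i\) with \(i \le s\), then \(v \in C_s\).
In the remaining case the rule belongs to \(P\), and \(v \in C_s\) because \(C_s\) is closed.
Hence \(M = C_s\).

If \(s < k\), then \(r_{s+1}^\sigma\) has positive body \(\bd(r_{s+1}) \cap M\) and negative body \(\bd(r_{s+1}) \setminus M\).
So \(z_{s+1} \in M\), contrary to the choice of \(s\).
If \(s = k\), then \(w_m \in M \cap \bd^-(r_1^\sigma)\).
By (c), the reduct has no fact, so its least model is empty, although \(z_1 \in M\).
Therefore \(P^\sigma\) is inconsistent.

The sets \(C_i\) are nested, so one run of linear-time forward chaining~\cite{DG84} computes them all.
When an atom enters the closure, we scan its occurrences in bodies, updating the largest index \(j\) and a rule that witnesses it.
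The total time is linear.
\end{proof}

\begin{example}
\label{ex:triangle}
Consider the LP \(a \gets b \land c;\ b \gets a \land c;\ c \gets a \land b\).
Its six arcs are partitioned both by three cycles of length two and by two cycles of length three.
If all five cycles were negative, the number of negative arcs would be both odd and even.
So every re-signing has a positive cycle.
From the cycle \(a \to b \to a\), the construction gives \(z_1 = a\), \(z_2 = b\), and the inconsistent LP \(a \gets \dng{b} \land \dng{c};\ b \gets a \land \dng{c};\ c \gets a \land b\).
\end{example}

We can now treat literal flips, with no assumption on the program.

\begin{theorem}
\label{thm:literal}
Let \(P\) be an LP.
Then \(P\) can be made inconsistent by flipping a set of occurrences of body literals if and only if \(\dg(P)\) has a cycle containing no fact.
The condition can be tested, and the flips found, in linear time.
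\end{theorem}
\begin{proof}
If an atom is a fact, its other rules are irrelevant whatever their signs, so we delete them.
The cycles that remain are those containing no fact.
If there is none, all flips give an acyclic LP, which is consistent.

Suppose that a cycle remains.
Replace each occurrence of a body literal \(\lambda\) by a fresh atom \(e\), and add the rule \(e \gets \lambda\).
The resulting LP \(Q\) is sign-definite and has a cycle.
It is reduced, because distinct rules with the same head have disjoint nonempty bodies.
Theorem~\ref{thm:algorithm} yields an inconsistent \(Q^\sigma\) in linear time.
Each fresh atom has one incoming and one outgoing arc.
Flip the corresponding occurrence in \(P\) when \(\sigma\) flips exactly one of these two arcs, and call the result \(R\).

Assume that \(M \in \sm(R)\).
Extend \(M\) to \(M'\) by giving each fresh atom the truth value in \(M\) of its body in \(Q^\sigma\).
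Each literal on a fresh atom then has the same value as the occurrence in \(R\) for which it stands.
Hence \(M' \in \supp(Q^\sigma)\).

We derive \(M'\) from the reduct of \(Q^\sigma\) by following a derivation of \(M\) from the reduct of \(R\).
Suppose that the latter uses a rule of \(R\), and let \(e\) be in the positive body of the corresponding rule of \(Q^\sigma\).
The arc leaving \(e\) is not flipped, so the body of the rule for \(e\) is exactly the literal occurring in \(R\).
This literal is either an atom already derived or a negative literal true in \(M\).
So \(e\) can be derived, and once this is done for all such \(e\), so can the head.
After all of \(M\) is derived, the remaining fresh atoms of \(M'\) follow in one step.
Thus \(M' \in \sm(Q^\sigma)\), which is a contradiction.
\end{proof}

A cycle can also be used to create several stable models.

\begin{theorem}
\label{thm:two}
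Let \(P\) be a reduced sign-definite LP and let \(P_0 = \{r \in P : \hd(r) \notin \bd(r)\}\).
Some re-signing of \(P\) has at least two stable models if and only if \(\dg(P_0)\) has a cycle.
\end{theorem}
\begin{proof}
A rule whose head occurs in its body is never needed to derive a stable model.
So \(\sm(P^\sigma) \subseteq \sm(P_0^\sigma)\), and the condition is necessary by Theorem~\ref{thm:known}(c).

For the converse, we may assume by Lemma~\ref{lem:normal} that \(P\) is positive and has no fact.
Our pattern will satisfy \(v \notin \sigma_v\) for all \(v\).
Each rule outside \(P_0\) then keeps its head in its positive body and does not affect stable models.
So we may assume that \(P = P_0\).

Let \(Z\) be the vertex set of a shortest cycle.
Then \(|Z| \ge 2\), and the only in-neighbor in \(Z\) of an atom \(v \in Z\) is its predecessor on the cycle.
Let \(r_v\) be a rule with head \(v\) whose body contains that predecessor.
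Split \(Z\) into two nonempty sets \(A\) and \(B\).
As long as some \(v \notin A \cup B\) heads a rule whose body lies inside one of the two sets, add \(v\) to the \emph{other} set and call this rule \(r_v\).
At the end, put \(D = A \cup B\).
Every \(\bd(r_v)\) with \(v \in D\) meets \(D\).

For \(v \in A\), put \(\sigma_v = B \cup (\bd(r_v) \setminus D)\).
Define \(\sigma_v\) symmetrically for \(v \in B\), and put \(\sigma_v = \emptyset\) for \(v \notin D\).
Let \(f\) be the BN encoding of \(P\).
For \(v \notin D\), the stopping condition gives \(f_v(A) = f_v(B) = 0\).
For \(v \in A\), the set \(A + \sigma_v\) contains \(\bd(r_v)\), whereas \(B + \sigma_v\) is a proper subset of \(\bd(r_v)\).
Since \(P\) is reduced, \(f^\sigma_v(A) = 1\) and \(f^\sigma_v(B) = 0\).
The case \(v \in B\) is symmetric, so \(A\) and \(B\) are supported models of \(P^\sigma\).

For \(v \in A\), the body formula of \(r_v^\sigma\) is true in \(A\), and its positive body is \(\bd(r_v) \cap A\).
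This set is empty if \(v \notin Z\).
If \(v \in Z\), it contains only atoms of \(A \setminus Z\) and possibly the predecessor of \(v\).
As \(Z \not\subseteq A\), the reduct derives first \(A \setminus Z\) and then \(A \cap Z\) along the cycle.
Hence \(A\) is stable, and so is \(B\) by symmetry.
\end{proof}

\begin{example}
\label{ex:bipartite}
No number of disjoint cycles guarantees a third stable model.
Consider the rules \(a_i \gets b_1 \land \dots \land b_m\) and \(b_i \gets a_1 \land \dots \land a_m\) for \(1 \le i \le m\).
A stable model of a re-signing cannot contain both \(a_i\) and \(b_j\), since each would be in the positive body of the only rule for the other.
So one side is entirely false, and this determines the other side.
Every re-signing thus has at most two stable models, although the DG has \(m\) disjoint cycles.
\end{example}

\subsection{Re-signings and Supported Models}

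We turn to supported models, or equivalently to fixed points of BNs.
Here the obstacle is algebraic.

\begin{definition}
For a BN \(f\), put \(g_v(x) = x_v + f_v(x)\).
We call \(f\) \emph{triangular} if there are an ordering \(v_1,\dots,v_n\) of \(V\), linearly independent linear forms \(\ell_1,\dots,\ell_n\) on \(\B^V\), and functions \(h_i \colon \B^{i-1} \to \B\) such that
\[
g_{v_i} = \ell_i + h_i(\ell_1,\dots,\ell_{i-1}) \qquad (1 \le i \le n).
\]
\end{definition}

We need a lemma on coverings by affine subspaces.
Its main step, that one of the subspaces is a hyperplane, is a special case of Jamison's theorem~\cite{Jamison77}.
We give a short direct proof.

\begin{lemma}
\label{lem:cover}
Let \(E\) be a vector space of dimension \(n\) over \(\B\).
Let \(L_1,\dots,L_n\) be affine subspaces, possibly empty, with union \(E \setminus \{0\}\).
After renumbering them, there are linear subspaces \(E = E_0 \supset E_1 \supset \dots \supset E_n = \{0\}\) with \(\dim E_i = n - i\) and \(E_{i-1} \setminus E_i \subseteq L_i\).
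\end{lemma}
\begin{proof}
We use induction on \(n\), the case \(n = 0\) being trivial.
Since \(0 \notin L_i\), some linear form \(\alpha_i\) equals \(1\) on \(L_i\).
The forms \(\alpha_1,\dots,\alpha_n\) have no common nonzero root, so they are a system of coordinates on \(E\).

Assume that no \(L_i\) spans \(E\).
Then some nonzero linear form \(\beta_i\) vanishes on \(L_i\).
Draw an arc \(i \to j\) when \(\alpha_j\) occurs in the expansion of \(\beta_i\).
Every vertex has an outgoing arc, so there is a cycle.
Let \(Z\) be the vertex set of a shortest one, and let \(d \neq 0\) be the vector with \(\alpha_j(d) = 1\) exactly for \(j \in Z\).
If \(i \notin Z\), then \(\alpha_i(d) = 0\).
If \(i \in Z\), then \(i\) has exactly one out-neighbor in \(Z\), so \(\beta_i(d) = 1\).
Thus \(d\) lies in no \(L_i\), which is a contradiction.

So one of the subspaces, say \(L_1\), spans \(E\).
Its dimension is at least \(n-1\), hence \(L_1 = \{x : \alpha_1(x) = 1\}\).
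Put \(E_1 = \ker \alpha_1\), and apply the induction hypothesis to \(L_2 \cap E_1, \dots, L_n \cap E_1\).
\end{proof}

\begin{theorem}
\label{thm:triangular}
Let \(f\) be a BN.
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Every re-signing of \(f\) has a fixed point.
\item Every re-signing of \(f\) has at most one fixed point.
\item \(f\) is triangular.
\end{enumerate}
In particular, all re-signings of an LP have a supported model if and only if its BN encoding is triangular.
\end{theorem}
\begin{proof}
Conditions (i) and (ii) are equivalent by Lemma~\ref{lem:bijection}.
A state \(x\) is a fixed point of \(f^\sigma\) if and only if \(g_v(x + \sigma_v) = c_v\) for all \(v\), where \(c_v = 1\) exactly when \(v \in \sigma_v\).
If \(f\) is triangular, the equation for \(v_i\) determines \(\ell_i(x)\) from \(\ell_1(x),\dots,\ell_{i-1}(x)\).
So (iii) implies (ii).

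Suppose (ii), and put
\[
L_v = \{d \in \B^V : g_v(x + d) = g_v(x) + 1 \text{ for all } x\}.
\]
This set does not contain \(0\).
It is closed under sums of three elements, so it is an affine subspace or empty.
Assume that some \(d \neq 0\) lies in no \(L_v\).
For each \(v\), choose \(y_v\) with \(g_v(y_v + d) = g_v(y_v)\), that is, \(f_v(y_v + d) = f_v(y_v) + d_v\).
Then \(M(y)\) and \(M(y) + d\) are both fixed points of \(f^{\sigma(y)}\), contrary to (ii).
Hence the sets \(L_v\) cover \(\B^V \setminus \{0\}\).

Lemma~\ref{lem:cover} gives an ordering \(v_1,\dots,v_n\) and subspaces with \(E_{i-1} \setminus E_i \subseteq L_{v_i}\).
Choose linear forms \(\ell_i\) on \(\B^V\) with \(E_i = E_{i-1} \cap \ker \ell_i\).
They are independent because \(E_n = \{0\}\).
Adding a vector of \(E_{i-1} \setminus E_i\) to \(x\) changes both \(g_{v_i}(x)\) and \(\ell_i(x)\), so it preserves their sum.
These vectors span \(E_{i-1}\), which is the common kernel of \(\ell_1,\dots,\ell_{i-1}\).
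Therefore \(g_{v_i} + \ell_i\) is a function of \(\ell_1,\dots,\ell_{i-1}\).
\end{proof}

\begin{example}
Let \(f_a = (b + c)(b + d)\) and \(f_b = f_c = f_d = a\).
This BN is not affine, and its influence graph is strongly connected.
It is triangular, with the ordering \(b, c, d, a\) and the forms \(a+b\), \(a+c\), \(a+d\), \(a\).
For any LP that it encodes, every re-signing has a supported model.
Some re-signing nevertheless has no stable model, because a cyclic influence graph excludes an acyclic core.
\end{example}

Such examples need arcs of both signs.

\begin{corollary}
\label{cor:unate}
If \(\ig(f)\) is sign-definite and has a cycle, then some re-signing of \(f\) has no fixed point.
Every reduced sign-definite LP with a cycle has a re-signing with no supported model.
\end{corollary}
\begin{proof}
After a re-signing, every \(f_v\) is nondecreasing.
Let \(D \neq \emptyset\) be the set of vertices that lie on a cycle or are reachable from one.
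We show that \(D\) belongs to none of the sets \(L_v\) of the previous proof, so that (ii), and hence (i), fails.
If \(v \notin D\), then \(g_v\) does not depend on the coordinates in \(D\).
If \(v \in D\), then \(f_v\) depends on one of them.
By monotonicity, some \(x\) satisfies \(f_v(x \setminus D) = 0\) and \(f_v(x \cup D) = 1\).
So \(g_v(x \setminus D) = g_v(x \cup D)\).
In both cases \(D \notin L_v\).

For the second claim we may take the LP to be positive, so that its encoding \(f\) is nondecreasing.
For a rule \(r\) with head \(v\) and \(u \in \bd(r)\), reducedness gives \(f_v(\bd(r)) = 1\) and \(f_v(\bd(r) \setminus \{u\}) = 0\).
Hence \(\ig(f)\) equals the DG, and the first claim applies.
\end{proof}

\subsection{Complexity of Re-signing}

In program correction, only part of the program may be open to change.
For \(W \subseteq V\), a \emph{\(W\)-pattern} is a pattern with \(\sigma_v = \emptyset\) for all \(v \notin W\).
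It defines a \emph{\(W\)-re-signing}.
Recall that \emph{range avoidance} asks, given a circuit \(C \colon \B^m \to \B^{m+1}\), for a string outside the range of \(C\).

\begin{theorem}
\label{thm:complexity}
Consider the problem of deciding, given an LP \(P\) and \(W \subseteq V\), whether \(P\) has an inconsistent \(W\)-re-signing.
\begin{enumerate}[label=(\alph*),nosep]
\item The problem is \(\Sigma_2^P\)-complete.
\item It is in NP when \(W\) is a PFVS of \(\dg(P)\), and it is NP-hard already for \(W = V\).
\item Range avoidance reduces in polynomial time to \emph{finding} an inconsistent \(W\)-re-signing, on instances where one exists and \(W\) meets every cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Membership is clear.
Given a CNF \(\varphi(X,Y)\), take a fact \(t\), the rules \(x \gets t\) for \(x \in X\), and the rules \(y \gets \dng{y'}\) and \(y' \gets \dng{y}\) for \(y \in Y\).
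For each clause, add a rule with head \(p\) whose body consists of \(\dng{p}\) and the complements of the literals of the clause.
Put \(W = X\).
A \(W\)-pattern fixes arbitrary values for \(X\), and the result is consistent exactly when \(\varphi\) is satisfiable under these values.
So the answer is positive if and only if \(\exists X\, \forall Y\, \neg\varphi\).

(b) We first recall why an LP without positive cycles has at most one supported model, computable in polynomial time (compare~\cite[Theorem 9]{TB24}).
If an atom is a fact or heads no rule, its value is forced; substitute it and repeat.
Suppose that some atoms remain and that the remaining LP has a supported model \(M\).
Every true atom has a true literal in one of its bodies, and every false atom has a false one.
So every \(v\) has an incoming arc \(uv\) that is positive if \(M_u = M_v\) and negative otherwise.
These arcs contain a cycle, and this cycle is positive, which is a contradiction.

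Now let \(W\) be a PFVS and \(f\) be the BN encoding of \(P\).
Map each pair \((\sigma, M)\), with \(\sigma\) a \(W\)-pattern and \(M \in \sm(P^\sigma)\), to the family \(y = (M + \sigma_v)_{v \in W}\).
From \(y\) we recover \(M \cap W = \{v \in W : f_v(y_v) = 1\}\).
Substituting these values in the rules with heads outside \(W\) gives an LP on \(V \setminus W\) without positive cycles, and \(M \setminus W\) is a supported model of it.
So \(y\) determines \(M\), and then \(\sigma\), in polynomial time.
Hence the map is injective, and we can test in polynomial time whether a given family lies in its image.

There are as many families \((y_v)_{v \in W}\) as \(W\)-patterns.
The average number of stable models of a \(W\)-re-signing is therefore at most \(1\), with equality if and only if the map is onto.
Thus an inconsistent \(W\)-re-signing exists if and only if some family is outside the image or some \(W\)-re-signing has two stable models.
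Both alternatives have certificates checkable in polynomial time.

For hardness, let \(\varphi\) be a DNF on a set \(X\) of atoms.
Take the rule \(p \gets p\) and, for each term of \(\varphi\), a rule with head \(p\) and that term as body.
If \(\varphi\) is a tautology, dropping \(p \gets p\) gives an acyclic core, so all re-signings are consistent.
If \(x \subseteq X\) falsifies \(\varphi\), put \(\sigma_p = x \cup \{p\}\).
The atoms of \(X\) head no rule and are false, so the equation for \(p\) becomes \(p = \neg p\), and \(P^\sigma\) is inconsistent.

(c) Given \(C\), put \(W = \{x_1,\dots,x_{m+1}\}\) and take the rules \(x_i \gets t_i\) and \(x'_i \gets \dng{x_i}\).
Add acyclic rules, with one atom per gate, that compute \(t_i = x_i + C_i(x_1,\dots,x_m)\) from the atoms \(x'_j\).
A \(W\)-re-signing is described by \(b \in \B^{m+1}\), where \(b_i = 1\) if the arc from \(t_i\) to \(x_i\) is flipped.
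Its supported models correspond to the solutions of \(x_i = t_i + b_i\) for all \(i\), that is, of \(C(x_1,\dots,x_m) = b\).
Every cycle uses a negative arc from some \(x_j\) to \(x'_j\), so these models are stable by Theorem~\ref{thm:known}(b).
Hence the re-signing is inconsistent exactly when \(b\) is outside the range of \(C\).
\end{proof}

Finally, we show that the re-signings promised by Corollary~\ref{cor:unate} may all be hard to refute.
The \emph{completion CNF} of an LP has a variable for each atom and a variable \(e_r\) for each rule.
It consists of the usual clauses for \(e_r \leftrightarrow \bdf(r)\) and \(v \leftrightarrow \bigvee_{\hd(r) = v} e_r\), and it is satisfiable exactly when the LP has a supported model.
We follow the expansion method of Ben-Sasson and Wigderson~\cite{BW01} and use their size--width theorem.
It states that if a CNF has \(N\) variables and clauses of width at most \(w_0\), and all its resolution refutations have width at least \(w \ge w_0\), then they all have size \(\exp(\Omega((w - w_0)^2/N))\).

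\begin{theorem}
\label{thm:resolution}
There is a constant \(\delta > 0\) such that for all large \(n\) some positive LP \(P\) on \(n\) atoms, with five rules per atom and five literals per body, has the following properties.
Some re-signing of \(P\) has no supported model.
For every such re-signing, each resolution refutation of its completion CNF has size at least \(2^{\delta n}\).
\end{theorem}
\begin{proof}
For each \(v\) independently, choose a uniformly random list of 25 distinct atoms other than \(v\), and cut it into five bodies of five atoms.
The LP is positive and reduced, and it has a cycle because every atom has an in-neighbor.
Corollary~\ref{cor:unate} gives the first property.

Let \(T\) be a set of \(t \ge 1\) atoms, and reveal the \(25t\) entries of their lists one at a time.
Call an entry a \emph{repeat} if it lies in \(T\) or equals an earlier entry.
For \(n \ge 50\), each entry is a repeat with conditional probability at most \(26t/(n-25) \le 52t/n\).
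The probability that some \(T\) of size \(t\) has at least \(2t\) repeats is therefore at most
\[
\binom{n}{t}\, 2^{25t} \left(\frac{52t}{n}\right)^{2t} \le \left(\frac{ct}{n}\right)^{t}, \qquad \text{where } c = 3 \cdot 2^{25} \cdot 52^2 .
\]
With \(\varepsilon = 1/(3c)\), the sum over \(1 \le t \le \varepsilon n\) is at most \(1/2\).
We fix lists for which every \(T\) with \(1 \le t \le \varepsilon n\) has fewer than \(2t\) repeats.

For such a set \(T\), call an entry \emph{private} if its atom is outside \(T\) and occurs only once in the lists of \(T\).
The number of other entries is at most twice the number of repeats, so it is less than \(4t\).
Call \(v \in T\) \emph{good} if at most four entries of its list are not private.
More than \(t/5\) atoms of \(T\) are good.
If \(v\) is good, then one of its bodies is entirely private, and each of its bodies has a private atom.

Let \(f\) be the BN encoding of \(P\), and fix any \(\sigma\) with \(\supp(P^\sigma) = \emptyset\).
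The \emph{equation of \(v\)} is \(x_v = f^\sigma_v(x)\).
If \(v\) is good in \(T\), then by changing only its private atoms we can make one of its bodies true, or all of them false.
So we can repair the equation of \(v\) in any assignment without affecting the other equations of \(T\).
By induction on \(t\), every set of at most \(\varepsilon n\) equations is satisfiable.

Read each clause \(K\) of a refutation as a Boolean function of the atoms, replacing each rule variable by its body formula.
Let \(\mu(K)\) be the least number of equations that imply \(K\).
Initial clauses have \(\mu \le 1\), and the empty clause has \(\mu > \varepsilon n\).
The value of \(\mu\) on a resolvent is at most the sum of its values on the premises.
For \(\varepsilon n \ge 2\), the first clause \(K\) with \(\mu(K) > \varepsilon n/2\) therefore has \(\mu(K) \le \varepsilon n\).

Let \(T\) be a set of \(\mu(K)\) atoms whose equations imply \(K\), and let \(v \in T\) be good.
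By minimality, some assignment satisfies the equations of \(T \setminus \{v\}\) and falsifies \(K\).
Repairing the equation of \(v\) makes \(K\) true, so \(K\) depends on a private atom of \(v\).
Different good atoms have disjoint sets of private atoms, so \(K\) depends on more than \(\varepsilon n/10\) atoms.
Each literal accounts for at most five of them, and the width of \(K\) exceeds \(\varepsilon n/50\).
The completion CNF has \(6n\) variables and width at most \(6\).
The size--width theorem gives the bound, with a constant independent of \(\sigma\).
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Program correction}
Theorem~\ref{thm:literal} shows that one need not remove the positive cycles to make an LP inconsistent, and Example~\ref{ex:triangle} shows that flips cannot always remove them.
Our construction starts by erasing all negations, so it may flip far more literals than necessary.
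It does not address minimal corrections, such as those studied in~\cite{JM14} for restoring consistency.

For arc flips confined to a PFVS, the certificates in Theorem~\ref{thm:complexity}(b) prove that a correction exists without naming one.
Part (c) indicates the cost of naming one.
Korten~\cite[Theorem 10]{Korten21} proved that range avoidance is solvable in polynomial time with an NP oracle if and only if \(\mathrm{E}^{\mathrm{NP}}\) contains a language of circuit complexity \(2^{\Omega(n)}\).
A polynomial-time reduction from search to decision for our problem would thus imply that lower bound.

\subsection{Stable versus supported models}
For a reduced sign-definite LP, stable models and supported models can be destroyed under the same condition, namely the presence of a cycle.
The reasons differ.
The proof of Theorem~\ref{thm:algorithm} uses the minimality of stable models to reduce the candidates to the chain \(C_0 \subset \dots \subset C_k\), and rejects each of them.
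Corollary~\ref{cor:unate} rests on counting.
Theorem~\ref{thm:resolution} shows that counting cannot be replaced there by any criterion that yields short resolution refutations of the completion.
It does not exclude an efficient algorithm whose correctness has another kind of proof.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We determined when sign flips can make a finite ground normal LP inconsistent.
For literal flips, the only obstacle is that the DG be acyclic once the facts are removed.
For arc flips, it is an acyclic core.
For supported models and for BNs under arc flips, it is triangularity.

Three questions remain.
First, can the re-signing of Corollary~\ref{cor:unate} be found in polynomial time for LPs?
Second, can an inconsistent re-signing of an arbitrary LP without an acyclic core be found in polynomial time with an NP oracle?
Theorem~\ref{thm:complexity}(c) does not apply when every arc may be flipped.
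Third, do many disjoint cycles in a reduced sign-definite LP force some re-signing to have many supported models?
For stable models, Example~\ref{ex:bipartite} shows that they do not.

\end{document}
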